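\documentclass[letterpaper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\textsc{Training error at bounded local minima of two-layer networks with Hermite-type activations up to the interpolation threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
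We consider the squared loss of a two-layer network with $p$ neurons on $n$ Gaussian inputs in $\R^d$, where $d\ll n\ll d^2$. The activation has bounded derivatives, solves $\sigma''=\alpha\sigma+\beta z\sigma'$ and satisfies $\sigma''(0)\neq0$; the Gaussian-smoothed ReLU and the cosine are examples. We prove that if $dp\geqslant(1+\eps)n$ then, with high probability and for all labels of bounded mean square, every local minimum of norm $O(\sqrt p)$ has vanishing mean absolute training error. The threshold $dp=n$ is sharp, and the statement fails for $\tanh$ and for $n\geqslant d^2$. The proof rests on an estimate for the factorization of the Hadamard product $\frac1dXX^\top\odot\frac1pYY^\top$ in which the bounded matrix $Y$ may depend arbitrarily on $X$.
\end{abstract}

\section{Introduction and main results}

The two basic limit laws of random matrix theory are the semicircle law of Wigner \cite{Wig} and the law of Marchenko and Pastur \cite{MP} for sample covariance matrices, see \cite{BS} for an account of both. The first is symmetric around zero. The second is carried by the positive half-line, and has an atom at zero when there are fewer samples than dimensions. The Hessian of the training loss of a neural network is the sum of a matrix of each kind, and the competition between the two decides whether a critical point is a local minimum.

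For a two-layer network with $p$ neurons and data $X\in\R^{n\times d}$, the covariance part has the same nonzero eigenvalues as the Neural Tangent Kernel \cite{JGH}, whose main term is a Hadamard product
\begin{equation}\label{eq:M}
M=\frac1dXX^\top\odot\frac1pYY^\top .
\end{equation}
Here $Y\in\R^{n\times p}$ contains the derivatives of the activation. Abou Assaly and Benigni \cite{AB} proved the Marchenko--Pastur law for $M$ when $X$ and $Y$ are independent with i.i.d.\ entries, $n\asymp dp$ and $p\asymp d$. Correlated entries were treated in \cite{BZa}, and the kernel at initialization in \cite{BP}. The scaling $n\asymp dp$ matters because it contains the interpolation threshold $n=dp$, where there is one weight per sample.

It has long been expected that the local minima of a large network all have a small loss \cite{Dau,Cho}. Pennington and Bahri \cite{PB} modeled the Hessian as a free sum of a Wishart and a Wigner matrix. They predicted a level of the loss above which all critical points are saddles, and this level reaches zero at the interpolation threshold. Rigorous results on the whole landscape have required far more weights: about $n$ neurons for general activations \cite{NH,VBB}, and of order $\min(d,\sqrt n)$ neurons for the quadratic activation \cite{SJL,DL}. When $dp$ is close to $n$, the usual argument shows that the tangent kernel is invertible. This has been done at initialization \cite{MZ}, for well-spread weights \cite{XLS} and, for piecewise linear activations, after a random perturbation or in most activation regions \cite{SC,SH,KMTM}. However, the kernel is singular at every critical point that does not interpolate, so these arguments do not describe such points. In the other direction, spurious local minima are constructed in \cite{FA,SS,DLS}.

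In this note we prove the predicted absence of bad local minima up to the interpolation threshold, for a class of activations and for weights in a Euclidean ball. We denote by $x_1,\dots,x_n$ the rows of $X$ and by $|\cdot|$ the Euclidean norm. For $\theta=(a_j,w_j)_{j\leqslant p}\in(\R\times\R^d)^p$ and $C^2$ functions $\ell_1,\dots,\ell_n$, the network, the loss and the residuals are
\[
f_\theta(x)=\frac1{\sqrt p}\sum_{j=1}^pa_j\,\sigma(\langle w_j,x\rangle),\qquad L(\theta)=\sum_{i=1}^n\ell_i(f_\theta(x_i)),\qquad r_i=\ell_i'(f_\theta(x_i)).
\]
The squared loss with labels $t\in\R^n$ corresponds to $\ell_i(u)=\frac12(u-t_i)^2$. The usual initialization $a_j\sim\mathcal N(0,1)$, $w_j\sim\mathcal N(0,I/d)$ has $|\theta|^2\approx2p$. We make the following assumption on the activation.

\begin{ass}\label{ass1}
The function $\sigma:\R\to\R$ is not affine, its first three derivatives are bounded, and there are $\alpha,\beta\in\R$ such that it solves the Hermite-type equation
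\begin{equation}\label{eq:ode}
\sigma''(z)=\alpha\,\sigma(z)+\beta\,z\,\sigma'(z).
\end{equation}
\end{ass}

Examples with $\sigma''(0)\neq0$ are the smoothed ReLU $\E[(z+hg)_+]$, where $g\sim\mathcal N(0,1)$ and $h>0$ is arbitrary, as well as $\cos z$ and $e^{-z^2/2}$. Examples with $\sigma''(0)=0$ are $\operatorname{erf}z$ and $\sin z$. The assumption on the data involves a small constant $c>0$, which is specified in each statement.

\begin{ass}\label{ass2}
The entries of $X$ are i.i.d.\ standard Gaussian and $d/c\leqslant n\leqslant c\,d^2$.
\end{ass}

Note that this forces $d\geqslant c^{-2}$. We can now state the main theorem.

\begin{thm}\label{thm:main}
Let $\sigma$ satisfy Assumption \ref{ass1} with $\sigma''(0)\neq0$, and let $\eps,\delta\in(0,1)$ and $R\geqslant1$. There is $c=c(\sigma,\eps,\delta,R)>0$ such that, under Assumption \ref{ass2} and if
\[
dp\geqslant(1+\eps)n,
\]
the following holds with probability at least $1-e^{-d/3}$. For all labels with $|t|^2\leqslant Rn$, every local minimum $\theta$ of the squared loss with $|\theta|^2\leqslant Rp$ satisfies
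\[
\frac1n\sum_{i=1}^n|f_\theta(x_i)-t_i|\leqslant\delta\qquad\text{and}\qquad\frac1n\sum_{i=1}^n(f_\theta(x_i)-t_i)^2\leqslant\delta\,\|t\|_\infty .
\]
If $\sigma''(0)=0$, the same holds for the local minima which also satisfy $\min_j|w_j|\geqslant1/R$.
\end{thm}

The labels may depend on $X$. Nothing is assumed on the relative position of the neurons, which may coincide, cancel each other or lie in a subspace of small dimension. The theorem concerns unconstrained local minima lying in the ball, and it does not assert that a training algorithm stays in this ball.

We deduce it from a bound on the index of critical points for general losses. We call $w\in\R^d$ \emph{admissible} if $|w|\leqslant R$ and, in the case $\sigma''(0)=0$, also $|w|\geqslant1/R$. When $\beta=0$, so that $\sigma$ is a sinusoid, we relax the upper bound to $|w|\leqslant Re^{cn/d}$.

\begin{thm}\label{thm:index}
Let $\sigma$ satisfy Assumption \ref{ass1}, and let $\eps,\delta\in(0,1)$ and $R\geqslant1$. There is $c=c(\sigma,\eps,\delta,R)>0$ such that, under Assumption \ref{ass2}, the following holds with probability at least $1-e^{-d/3}$. For all $\ell_1,\dots,\ell_n$ and every critical point of $L$ with $\|r\|_1\geqslant\delta n$, the Hessian of $L$ has at least $cn$ negative eigenvalues in each of the following cases:
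\begin{enumerate}[label=(\roman*)]
\item $\ell_i''\leqslant R$ for all $i$, $|r|^2\leqslant Rn$, and at least $(1+\eps)n/d$ neurons have $0<|a_j|\leqslant R$ and $w_j$ admissible;
\item $\|r\|_\infty\leqslant R$, and at least $(2+\eps)n/d$ neurons have $a_j\neq0$ and $w_j$ admissible.
\end{enumerate}
In case (ii), the upper bound on $n$ can be relaxed to $n\leqslant c_0d^2$, where $c_0>0$ depends only on $\eps$.
\end{thm}

We will see that no $a_j$ vanishes at a local minimum with $r\neq0$. Case (ii) therefore gives a vanishing error even when $n$ is proportional to $d^2$. Indeed, suppose that $|\ell_i'|\leqslant R$, $dp\geqslant(2+\eps)n$ and $d\ll n\leqslant c_0d^2$. Then $\|r\|_1/n\to0$ in probability, uniformly over the local minima with admissible $w_j$ and arbitrary $a_j$. For $\sigma=\cos$, this covers every local minimum with $\max_j|w_j|\leqslant e^{o(n/d)}$.

Case (i) comes from a statement on random matrices. For $Y\in\R^{n\times p}$ with rows $y_i$, let $J=J(X,Y)$ be the $n\times dp$ matrix with rows $y_i\otimes x_i/\sqrt{dp}$, so that $JJ^\top$ is the Hadamard product \eqref{eq:M}. For $s\in\R^n$, and for $S\in\R^{n\times p}$ with columns $S_1,\dots,S_p$, we set
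\[
B(s)=\frac1{\sqrt d}\sum_{i=1}^ns_i\,(x_ix_i^\top-I),\qquad H(S)=B(S_1)\oplus\dots\oplus B(S_p).
\]

\begin{thm}\label{thm:rmt}
Let $\eps\in(0,1)$ and $K\geqslant3$. There is $c=c(\eps,K)>0$ such that, under Assumption \ref{ass2} and if $(1+\eps)n\leqslant dp\leqslant Kn$, the following holds with probability at least $1-e^{-d/3}$. For all $Y,S\in\R^{n\times p}$ with
\begin{equation}\label{eq:YS}
\max_{i,j}|Y_{ij}|\leqslant K,\qquad\sum_{i=1}^n\max_jS_{ij}^2\leqslant1,\qquad\min_j\|S_j\|_1\geqslant\frac{\sqrt n}K,
\end{equation}
the matrix $J^\top J+H(S)$ has at least $cn$ negative eigenvalues.
\end{thm}

The $2np$ entries of $Y$ and $S$ may all be chosen after $X$ is known, which is why the result applies at trained weights. Our last statement shows that none of the conditions $n\leqslant dp$, $n\leqslant cd^2$ and \eqref{eq:ode} can be dropped from Theorem \ref{thm:main}.

\begin{prop}\label{prop:sharp}
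Let $X$ be standard Gaussian and let $\sigma$ be real analytic and not affine, with $\sigma'$ and $\sigma''$ bounded. Suppose that $d\to\infty$ and that one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $n/(dp)\to\gamma\in(1,\infty)$ and $\log d\leqslant p\leqslant d$;
\item $\liminf n/d^2>1/2$, and $p$ is arbitrary;
\item $n/d\to\infty$, $p$ is arbitrary, and $(b_1+b_2z^2)\sigma''\notin\operatorname{span}(\sigma,z\sigma')$ whenever $b_1,b_2\geqslant0$ are not both zero.
\end{enumerate}
Then there are $\delta,R>0$ such that, with probability tending to one, there exist labels with $|t|^2\leqslant Rn$ and a local minimum of the squared loss with $0<|a_j|\leqslant1$, $|w_j|=1$ and $\|r\|_1\geqslant\delta n$.
\end{prop}

The condition on $\sigma$ in (iii) holds for $\tanh$, softplus and GELU, as one sees from their expansions at $+\infty$. Thus the smoothed ReLU and softplus, or $\operatorname{erf}$ and $\tanh$, have different landscapes although their graphs are similar.

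\section{Proof of the main results}

At a critical point, \eqref{eq:ode} forces the Wigner part of the Hessian to be centered, so that it has the form $H(S)$. We study the blocks $B(s)$ uniformly in $s$ in Propositions \ref{prop:norm} and \ref{prop:spec}. The main step is Proposition \ref{prop:trace}, which shows that $H(S)$ has almost zero trace against a regularized projection onto $\ker J$, whatever $Y$ is. If $J^\top J+H(S)$ were nonnegative, $H(S)$ would then almost vanish on $\ker J$. This is impossible because $H(S)$ has few small eigenvalues.

Two ideas have precedents. A differential equation was used in \cite{PRSZ} to exclude local minima of a population loss, through Earnshaw's theorem. The fact that a Hessian spectrum concentrates fast enough to be controlled over a whole landscape was used for spin glasses in \cite{Sub}.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\tr}$ for the operator, Frobenius and trace norms. In this section $100d\leqslant n\leqslant d^2$ and $d$ is large. An event holds \emph{with high probability} if it fails with probability at most $Cd^2e^{-d/2}$ for an absolute constant $C$. We prove the three theorems in this form. We freely use Gaussian concentration and the standard bounds on nets and on extreme singular values of Gaussian matrices \cite{Ver}. We also use Anderson's inequality \cite{And}: the probability that a centered Gaussian vector lies in a symmetric convex set is a nonincreasing function of its covariance. Uniformity will come from the following lemma.

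\begin{lem}\label{lem:iso}
Consider at most $e^N$ Borel subsets of $\R^{n\times d}$, each of Gaussian measure at least $1/2$. With probability at least $1-e^{-N}$, each of them contains a matrix $X'$ with $\|X-X'\|_F\leqslant2\sqrt N$.
\end{lem}

\begin{proof}
By Gaussian isoperimetry, the distance from $X$ to one such set is at least $2\sqrt N$ with probability at most $e^{-2N}$. We take a union bound.
\end{proof}

Let $\mathcal A$ be the set of matrices such that $\max_i|x_i|\leqslant2\sqrt d$ and $\sum_i(|x_i|^2-d)^2\leqslant4nd$. The first condition fails with probability at most $ne^{-d/2}$. The norm of the vector $(\min(|x_i|^2,4d)-d)_i$ is a $4\sqrt d$-Lipschitz function of $X$ with mean at most $\sqrt{2nd}$, so it exceeds $2\sqrt{nd}$ with probability at most $e^{-n/100}$. Hence $X\in\mathcal A$ with high probability. We write $B_X(s)$ when the data matrix needs to be specified. Since $\|xx^\top-x'x'^\top\|_{\tr}\leqslant(|x|+|x'|)|x-x'|$, the Cauchy--Schwarz inequality gives, for $X,X'\in\mathcal A$,
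\begin{equation}\label{eq:A}
|\Tr B_X(s)|\leqslant2\sqrt n\,|s|,\qquad\|B_X(s)-B_{X'}(s)\|_{\tr}\leqslant4|s|\,\|X-X'\|_F .
\end{equation}

\begin{prop}\label{prop:norm}
With high probability, $X\in\mathcal A$ and, for all $s\in\R^n$ and $A\in\R^{d\times d}$,
\[
|\Tr AB(s)|\leqslant22\,|s|\,\big(\sqrt d\,\|A\|_F+\sqrt n\,\|A\|\big).
\]
\end{prop}

\begin{proof}
For a fixed unit vector $s$ we have $\E\|B(s)\|_F^2=d+1$. The set of $X'\in\mathcal A$ with $\|B_{X'}(s)\|_F\leqslant3\sqrt d$ therefore has measure at least $1/2$. We apply Lemma \ref{lem:iso} to these sets, with $s$ in a $\frac12$-net of the sphere of size at most $5^n$. By \eqref{eq:A}, for each $s$ in the net, $B(s)$ is the sum of a matrix of Frobenius norm at most $3\sqrt d$ and a matrix of trace norm at most $8\sqrt{n\log5}\leqslant11\sqrt n$. This proves the bound on the net with the constant $11$. Since $\Tr AB(s)$ is linear in $s$, it holds everywhere with the constant $22$.
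\end{proof}

On this event $\|B(s)\|_{\tr}\leqslant44d\,|s|$. If the columns of $S$ have norm at most one, summing over the diagonal blocks also gives
\begin{equation}\label{eq:HA}
|\Tr AH(S)|\leqslant22\big(\sqrt{dp}\,\|A\|_F+p\sqrt n\,\|A\|\big)\qquad\text{for all }A\in\R^{dp\times dp}.
\end{equation}

\begin{prop}\label{prop:spec}
\begin{enumerate}[label=(\alph*)]
\item For $K\geqslant1$ there is $C_K$ with the following property. For every $\tau\in(0,1)$, under Assumption \ref{ass2} with $c=c(K,\tau)$, with high probability every $B(s)$ with $|s|\leqslant1$ and $\|s\|_1\geqslant\sqrt n/K$ has at most $C_K\tau d$ eigenvalues in $[-\tau,\tau]$.
\item For $\eps\in(0,\frac12)$ there is $c_0>0$ such that, if $n\leqslant c_0d^2$, with high probability every $B(s)$ with $s\neq0$ and $\|s\|_\infty\leqslant c_0|s|/\sqrt d$ has at least $(\frac12-\eps)d$ negative eigenvalues.
\end{enumerate}
\end{prop}

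\begin{proof}
We first explain how to pass from one vector to all of them. Let $\mathcal S$ be a subset of the unit ball, and let $\mathcal P$ be a set of symmetric matrices such that $\PP(B(s)\in\mathcal P)\geqslant3/4$ for each $s\in\mathcal S$. Take a $\zeta$-net of $\mathcal S$ of size at most $(3/\zeta)^n$, and apply Lemma \ref{lem:iso} to the sets $\{X'\in\mathcal A:B_{X'}(s')\in\mathcal P\}$ with $s'$ in the net. By \eqref{eq:A} and Proposition \ref{prop:norm}, with high probability there is for every $s\in\mathcal S$ a matrix $B'\in\mathcal P$ such that
\begin{equation}\label{eq:transfer}
\sum_{k=1}^d|\lambda_k(B(s))-\lambda_k(B')|\leqslant\|B(s)-B'\|_{\tr}\leqslant44\zeta d+8\sqrt{n\log(3/\zeta)} .
\end{equation}
The first inequality is Lidskii's, for the ordered eigenvalues. The right side is an arbitrarily small multiple of $d$ if $\zeta$ and then $n/d^2$ are small.

(a) Fix $s$, and let $G=(B(s)-\mathrm i\tau)^{-1}$ and $\mu=\frac1d\im\Tr G$. The set $\mathcal I=\{i:|s_i|\geqslant1/(2K\sqrt n)\}$ satisfies $\|s\|_1\leqslant\sqrt{|\mathcal I|}+\sqrt n/(2K)$, so that $|\mathcal I|\geqslant n/(4K^2)\geqslant16d$. Write $x_i=(X_{i1},\hat x_i)$. Below the diagonal, the first column of $B(s)$ is $b=d^{-1/2}\sum_is_iX_{i1}\hat x_i$. Given $(\hat x_i)$, this vector is centered Gaussian with covariance
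\[
\frac1d\sum_{i=1}^ns_i^2\,\hat x_i\hat x_i^\top\succeq\frac1{4K^2nd}\sum_{i\in\mathcal I}\hat x_i\hat x_i^\top\succeq\frac\kappa d\,I,\qquad\kappa=\frac1{64K^4}.
\]
The last inequality holds with probability at least $1-e^{-d/2}$, because then $\sum_{\mathcal I}\hat x_i\hat x_i^\top\succeq\frac14|\mathcal I|\,I$.

Let $\hat G$ be the resolvent of the minor of $B(s)$ without its first row and column. The matrix $A=\im\hat G$ depends only on $(\hat x_i)$ and satisfies $0\preceq A\preceq\tau^{-1}I$. The Schur complement formula gives
\[
|G_{11}|\leqslant\frac1{\tau+b^\top Ab},\qquad|\Tr G-\Tr\hat G|\leqslant\frac1\tau .
\]
In particular, $\mu\geqslant2$ implies $\Tr A\geqslant d$. When $\Tr A\geqslant d$ and the covariance bound holds, the inequalities of Anderson and Chebyshev give, for a standard Gaussian vector $g$ and conditionally on $(\hat x_i)$,
\[
\PP\big(b^\top Ab\leqslant\kappa/2\big)\leqslant\PP\big(g^\top Ag\leqslant d/2\big)\leqslant\frac{8\Tr A^2}{(\Tr A)^2}\leqslant\frac8{\tau d}.
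\]
Since the coordinates are exchangeable,
\[
\E[\mu\mathbf 1_{\mu\geqslant2}]=\E[\im G_{11}\mathbf 1_{\mu\geqslant2}]\leqslant\frac2\kappa+\frac1\tau\Big(\frac8{\tau d}+e^{-d/2}\Big).
\]
Thus $\E\mu\leqslant3+2/\kappa$ when $c$ is small. The number of eigenvalues in $[-2\tau,2\tau]$ is at most $5\tau d\mu$, hence at most $20(3+2/\kappa)\tau d$ with probability at least $3/4$. We conclude by making the right side of \eqref{eq:transfer} smaller than $\tau^2d$.

(b) Fix $s$, normalized so that $|s|=1$. We replace the matrices $x_ix_i^\top-I$ one at a time by independent centered Gaussian matrices with the same covariance. This turns $B(s)$ into a normalized GOE matrix. For both kinds of summands, the third moment of the Frobenius norm is $O(d^3)$. Expanding the resolvent to third order, we see that the expected Stieltjes transform at $z$ changes in total by at most
\[
\frac C{d\,|\im z|^4}\sum_{i=1}^n|s_i|^3d^{3/2}\leqslant\frac{Cc_0}{|\im z|^4}.
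\]
As $d\geqslant1/c_0$, the expected eigenvalue distribution tends to the semicircle law when $c_0\to0$, uniformly in $s$. Resampling a row of $X$ is a perturbation of rank at most two. By the Efron--Stein inequality, the number of eigenvalues in a half-line thus has variance at most $2n\leqslant2c_0d^2$. For $\tau=\tau(\eps)$ and $c_0$ small, there are therefore at least $(1-\eps)d/2$ eigenvalues below $-\tau$ with probability at least $3/4$. We conclude by making the right side of \eqref{eq:transfer} smaller than $\tau\eps d/2$.
\end{proof}

The projection onto $\ker J$ is not a continuous function of $Y$. We replace it, for $\eta\in(0,1)$, by
\[
Q=Q(X,Y)=\eta\,(J^\top J+\eta)^{-1},\qquad0\preceq Q\preceq I,
\]
and we denote by $Q_{11},\dots,Q_{pp}$ its diagonal blocks of size $d\times d$.

\begin{prop}\label{prop:trace}
Let $K\geqslant1$ and $\eta\in(0,1)$. Under Assumption \ref{ass2} with $c=c(K,\eta)$ and if $n\leqslant dp\leqslant Kn$, with high probability
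\[
|\Tr H(S)\,Q(X,Y)|\leqslant\eta\,dp
\]
for all $Y$ and $S$ satisfying the first two conditions of \eqref{eq:YS}.
\end{prop}

\begin{proof}
We take $c\leqslant1/K$, so that $p\leqslant d$. Note that $|S_j|\leqslant1$ and $\|S\|_F^2\leqslant p$. For two matrices $J$ and $J'$ we have
\[
Q-Q'=\eta^{-1}Q\big[J^\top(J'-J)+(J'-J)^\top J'\big]Q' .
\]
Since $\|JQ\|$ and $\|J'Q'\|$ are at most $\sqrt\eta/2$, this gives
\begin{equation}\label{eq:lip}
\|Q-Q'\|_F\leqslant\eta^{-1/2}\|J-J'\|_F .
\end{equation}
In particular, for fixed $Y$, the map $X\mapsto Q$ is $\Lambda/\sqrt d$-Lipschitz for the Frobenius norms, with $\Lambda=K/\sqrt\eta$.

\emph{Step 1: a good set for fixed $Y$.} By rotational invariance, $\E Q_{jj}=m_jI$ with $m_j\in[0,1]$. Let $Q^{(i)}$ be the matrix obtained when the $i$-th row of $J$ is removed, and set
\[
q_{ij}=\frac1{\sqrt d}\Tr\big[(x_ix_i^\top-I)\,Q^{(i)}_{jj}\big].
\]
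Let $\mathcal G_Y$ be the set of $X\in\mathcal A$ such that
\begin{equation}\label{eq:good}
\sum_{i,j}q_{ij}^2\leqslant16np\qquad\text{and}\qquad\Big\|\sum_{j=1}^pu_j(Q_{jj}-m_jI)\Big\|\leqslant16\Lambda|u|\quad\text{for all }u\in\R^p .
\end{equation}
As $Q^{(i)}$ is independent of $x_i$, we have $\E q_{ij}^2\leqslant2$, and the first condition fails with probability at most $1/8$. For unit vectors $u\in\R^p$ and $v\in\R^d$, the matrix $\diag(u)\otimes vv^\top$ has Frobenius norm one. The function $\sum_ju_j\,v^\top(Q_{jj}-m_jI)v$ is therefore centered and $\Lambda/\sqrt d$-Lipschitz, and it exceeds $4\Lambda$ in absolute value with probability at most $2e^{-8d}$. We take a union bound over a $\frac12$-net for $u$ and a $\frac14$-net for $v$, that is, over at most $5^p9^d\leqslant e^{4d}$ pairs. This shows that the second condition fails with probability at most $2e^{-4d}$. Hence $\mathcal G_Y$ has measure at least $1/2$.

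Let $D_i=\diag(S_{i1},\dots,S_{ip})$, so that $H(S)=d^{-1/2}\sum_iD_i\otimes(x_ix_i^\top-I)$. The matrix $Q^{(i)}-Q$ has rank at most one and norm at most one, and $\|x_ix_i^\top-I\|\leqslant4d$ on $\mathcal A$. We replace $Q$ by $Q^{(i)}$ in the $i$-th term and obtain, on $\mathcal G_Y$ and for every $S$,
\begin{equation}\label{eq:typical}
|\Tr H(S)Q|\leqslant\Big|\sum_{i,j}S_{ij}q_{ij}\Big|+4\sqrt d\sum_{i=1}^n\|D_i\|\leqslant4p\sqrt n+4\sqrt{nd}.
\end{equation}

\emph{Step 2: all $Y$ at once.} Let $\zeta\in(0,1)$. Take a grid in $[-K,K]^{n\times p}$ with at most $(3K/\zeta)^{np}$ points which approximates every matrix entrywise within $\zeta$. We apply Lemma \ref{lem:iso} to the sets $\mathcal G_{Y'}$ with $Y'$ in the grid, and we work on the resulting event and that of Proposition \ref{prop:norm}. Given $Y$, we find $Y'$ and $X'\in\mathcal G_{Y'}$ such that
\[
\max_{i,j}|Y_{ij}-Y'_{ij}|\leqslant\zeta,\qquad\|X-X'\|_F\leqslant\Delta:=2\sqrt{np\log(3K/\zeta)} .
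\]
Let $Q=Q(X,Y)$ and $Q'=Q(X',Y')$, and let $H$ and $H'$ be the matrix $H(S)$ built from $X$ and from $X'$. Then
\begin{equation}\label{eq:three}
\Tr HQ=\Tr H(Q-Q')+\Tr(H-H')Q'+\Tr H'Q' .
\end{equation}
The last term is bounded by \eqref{eq:typical}. Since $X\in\mathcal A$, we have $\|J(X,Y)-J(X,Y')\|_F\leqslant2\zeta\sqrt n$, and \eqref{eq:lip} gives $\|Q-Q'\|_F\leqslant2\zeta\sqrt{n/\eta}+\Lambda\Delta/\sqrt d$. As $\|Q-Q'\|\leqslant1$, we get from \eqref{eq:HA}
\[
|\Tr H(Q-Q')|\leqslant22\big(2\zeta\eta^{-1/2}dp+\Lambda\Delta\sqrt p+p\sqrt n\big).
\]

For the middle term, $\Delta$ can be much larger than $d$, so $H$ and $H'$ need not be close. We use instead the second condition in \eqref{eq:good}. Let $m_j$ be the constants associated with $Y'$, and set $A_i=\sum_jS_{ij}(Q'_{jj}-m_jI)$, so that $\|A_i\|\leqslant16\Lambda\|D_i\|_F$. Then
\[
\Tr(H-H')Q'=\sum_{j=1}^pm_j\Tr\big[B_X(S_j)-B_{X'}(S_j)\big]+\frac1{\sqrt d}\sum_{i=1}^n(x_i-x_i')^\top A_i\,(x_i+x_i').
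\]
By \eqref{eq:A}, the first sum is at most $4p\sqrt n$ in absolute value. The second is at most
\[
64\Lambda\sum_{i=1}^n\|D_i\|_F\,|x_i-x_i'|\leqslant64\Lambda\Delta\sqrt p .
\]
Collecting the three terms of \eqref{eq:three} and using $dp\geqslant n$, we find, for an absolute constant $C$,
\[
\frac{|\Tr HQ|}{dp}\leqslant C\Big(\frac\zeta{\sqrt\eta}+\Lambda\sqrt{\log(3K/\zeta)}\,\frac{\sqrt n}d+\sqrt{\frac dn}\Big).
\]
This is at most $\eta$ if we choose $\zeta$ and then $c$ small enough.
\end{proof}

We now have what we need for the random matrix statement.

\begin{proof}[Proof of Theorem \ref{thm:rmt}]
Choose $\tau\in(0,1)$ such that $C_K\tau\leqslant\eps/4$, and then $\eta$ such that $13K\sqrt\eta<\tau\eps/4$. We work on the events of Propositions \ref{prop:norm}, \ref{prop:spec}(a) and \ref{prop:trace}. Let $H=H(S)$, and let $\Pi$ be the orthogonal projection onto $\ker J$.

The kernel of $J$ has dimension at least $dp-n\geqslant\eps dp/2$, and $H$ has at most $\eps dp/4$ eigenvalues in $[-\tau,\tau]$. Hence $|Hv|\geqslant\tau|v|$ on a subspace of $\ker J$ of dimension at least $\eps dp/4$, and
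\begin{equation}\label{eq:lower}
\|H\Pi\|_{\tr}\geqslant\frac{\tau\eps}4\,dp .
\end{equation}

Write $\Gamma=J^\top J+H=\Gamma_+-\Gamma_-$ for the decomposition into positive and negative parts. Suppose that the projection $\Pi_-$ onto the negative eigenspaces has rank less than $cn$. By \eqref{eq:HA}, for $c$ small,
\[
\Tr\Gamma_-=-\Tr\Gamma\Pi_-\leqslant-\Tr H\Pi_-\leqslant44\sqrt c\,dp\leqslant\eta\,dp .
\]
We have $\Pi\preceq Q\preceq I$ and $\Tr J^\top JQ\leqslant\eta n$. Proposition \ref{prop:trace} then gives
\[
\Tr\Gamma_+\Pi\leqslant\Tr\Gamma_+Q\leqslant\Tr J^\top JQ+\Tr HQ+\Tr\Gamma_-\leqslant3\eta\,dp .
\]
Moreover, $\Tr\Gamma_+\leqslant\|J\|_F^2+\|H\|_{\tr}\leqslant4K^2n+44dp\leqslant48K^2dp$. Since $H\Pi=\Gamma\Pi$, we obtain
\[
\|H\Pi\|_{\tr}\leqslant\|\Gamma_+^{1/2}\|_F\,\|\Gamma_+^{1/2}\Pi\|_F+\Tr\Gamma_-\leqslant13K\sqrt\eta\,dp,
\]
which contradicts \eqref{eq:lower}.
\end{proof}

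To check the last condition of \eqref{eq:YS} for a network, we need to know that a neuron cannot be almost linear on many samples. Under Assumption \ref{ass1}, $\sigma$ is entire and is not a polynomial. We denote by $C_\sigma\geqslant1$ a bound on its first three derivatives.

\begin{lem}\label{lem:anti}
For $\kappa>0$ and $R\geqslant1$ there are $\tau,c>0$ such that, under Assumptions \ref{ass1} and \ref{ass2}, with high probability every admissible $w$ satisfies
\[
\#\{i:|\sigma''(\langle w,x_i\rangle)|\leqslant\tau\}\leqslant\kappa n .
\]
\end{lem}

\begin{proof}
Let $g\sim\mathcal N(0,1)$. The function $\rho\mapsto\PP(|\sigma''(\rho g)|\leqslant2\tau)$ is upper semicontinuous. As $\tau\downarrow0$ it decreases to zero at every $\rho>0$, because the zeros of $\sigma''$ are isolated, and also at $\rho=0$ if $\sigma''(0)\neq0$. By Dini's theorem, the convergence is uniform on compact sets of such $\rho$. For a sinusoid it is also uniform over $\rho\geqslant1$, since $\rho g$ modulo the period has a uniformly bounded density. We can thus choose $\tau$, independently of $c$, so that this probability is at most $\kappa/4$ whenever $\rho$ is the norm of an admissible vector.

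Take a $\zeta$-net of the admissible vectors of size at most $(3R/\zeta)^de^{cn}$. By Hoeffding's inequality, a given $w'$ in the net has more than $\kappa n/2$ indices with $|\sigma''(\langle w',x_i\rangle)|\leqslant2\tau$ with probability at most $e^{-\kappa^2n/8}$. With high probability $\|X\|\leqslant3\sqrt n$. In that case, if $|w-w'|\leqslant\zeta$, at most $9C_\sigma^2\zeta^2n/\tau^2$ indices satisfy $C_\sigma|\langle w-w',x_i\rangle|>\tau$. We choose $\zeta$ so that this number is at most $\kappa n/2$, and then $c$ so that the union bound over the net is at most $e^{-d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:index}]
Let $\theta$ be a critical point. Set $z_{ij}=\langle w_j,x_i\rangle$ and
\begin{equation}\label{eq:Phi}
\Phi(w)=\sum_{i=1}^nr_i\,\sigma(\langle w,x_i\rangle).
\end{equation}
The equations $\partial_{a_j}L=0$ and $\nabla_{w_j}L=0$ read $\Phi(w_j)=0$ and $a_j\nabla\Phi(w_j)=0$. If $a_j\neq0$, then \eqref{eq:ode} gives
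\begin{equation}\label{eq:centered}
\sum_{i=1}^nr_i\,\sigma''(z_{ij})=\alpha\,\Phi(w_j)+\beta\,\langle w_j,\nabla\Phi(w_j)\rangle=0 .
\end{equation}

Let $q=\lceil(1+\eps)n/d\rceil$ in case (i) and $q=\lceil(2+\eps)n/d\rceil$ in case (ii). We order the neurons so that the first $q$ satisfy the assumption. In the direction which moves $w_j$ by $v_j$ for $j\leqslant q$, the Hessian is
\begin{equation}\label{eq:hess}
\frac1p\sum_{i=1}^n\ell_i''\Big(\sum_{j\leqslant q}a_j\sigma'(z_{ij})\langle v_j,x_i\rangle\Big)^2+\frac1{\sqrt p}\sum_{j\leqslant q}a_j\sum_{i=1}^nr_i\,\sigma''(z_{ij})\langle v_j,x_i\rangle^2 ,
\end{equation}
where $\ell_i''$ is evaluated at $f_\theta(x_i)$. It is enough to find a subspace of dimension at least $cn$ on which this form is negative definite. We substitute $v_j=p^{1/4}|a_j|^{-1/2}u_j$ and define $\lambda>0$ and $S\in\R^{n\times q}$ by
\[
\lambda=C_\sigma|r|\sqrt d,\qquad S_{ij}=\sgn(a_j)\,\frac{r_i\,\sigma''(z_{ij})}{C_\sigma|r|}.
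\]
By \eqref{eq:centered}, we may replace $\langle u_j,x_i\rangle^2$ by $\langle u_j,x_i\rangle^2-|u_j|^2$. The second term of \eqref{eq:hess} is therefore exactly $\lambda\,u^\top H(S)u$.

We have $\sum_i\max_jS_{ij}^2\leqslant1$, and in both cases $\delta\sqrt n\leqslant|r|\leqslant R\sqrt n$. Lemma \ref{lem:anti} with $\kappa=\delta^2/(4R^2)$ gives
\begin{equation}\label{eq:spread}
\|S_j\|_1\geqslant\frac{\tau\,\big(\|r\|_1-\sqrt{\kappa n}\,|r|\big)}{C_\sigma|r|}\geqslant\frac{\tau\delta}{2C_\sigma R}\,\sqrt n .
\end{equation}

In case (i), the first term of \eqref{eq:hess} is at most $\lambda|Ju|^2$, where $J=J(X,Y)$ and $Y\in\R^{n\times q}$ is given by
\[
Y_{ij}=\sgn(a_j)\,\sigma'(z_{ij})\Big(\frac{R\,|a_j|\,dq}{\lambda\sqrt p}\Big)^{1/2}.
\]
Since $q\leqslant p$ and $dq\leqslant3n$, we have $Y_{ij}^2\leqslant2C_\sigma R^2/\delta$. The form \eqref{eq:hess} is thus at most $\lambda\,u^\top(J^\top J+H(S))u$, and \eqref{eq:YS} holds with $K=K(\sigma,\delta,R)$. We conclude by Theorem \ref{thm:rmt} with $q$ in place of $p$.

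In case (ii), we have $\|S_j\|_\infty\leqslant R/(\delta\sqrt n)$, and $|S_j|\geqslant\tau\delta/(2C_\sigma R)$ by \eqref{eq:spread}. Let $c_0$ be the constant of Proposition \ref{prop:spec}(b) for $\eps'=\eps/12$. If $n\geqslant d/c$ with $c$ small, then $\|S_j\|_\infty\leqslant c_0|S_j|/\sqrt d$. Hence $H(S)$ has at least $(\frac12-\eps')dq\geqslant(1+\frac\eps4)n$ negative eigenvalues. The first term of \eqref{eq:hess} vanishes on a subspace of codimension at most $n$, so at least $\eps n/4$ negative directions remain. The proof of Lemma \ref{lem:anti} did not use the bound $n\leqslant cd^2$, so $n\leqslant c_0d^2$ suffices in this case.
\end{proof}

It remains to specialize to local minima.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first show that almost surely, for any loss, no $a_j$ vanishes at a local minimum with $r\neq0$. If $a_j=0$, a small change of $w_j$ leaves $f_\theta$ unchanged, and so produces another local minimum with the same residuals. Thus $\Phi$ vanishes near $w_j$, and hence everywhere by analyticity. There is $k\geqslant n$ with $\sigma^{(k)}(0)\neq0$, and for this $k$ we get $\sum_ir_i\,x_i^{\otimes k}=0$. The $x_i$ are almost surely pairwise non-collinear, so these tensors are linearly independent and $r=0$.

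For the squared loss, the identity $\sum_ja_j\partial_{a_j}L=0$ reads $\langle r,r+t\rangle=0$. It follows that
\[
|r|\leqslant|t|\qquad\text{and}\qquad|r|^2\leqslant\|r\|_1\|t\|_\infty .
\]
Let $R'=4R/\eps$. If $|\theta|^2\leqslant Rp$, at most $\eps p/4$ neurons have $\max(|a_j|,|w_j|)>R'$, and at least $(1+\eps/2)n/d$ neurons remain. A local minimum with $\|r\|_1>\delta n$ would therefore satisfy the conditions of Theorem \ref{thm:index}(i) with parameters $\eps/2$, $\delta$ and $R'$. Its Hessian would have a negative eigenvalue, which is impossible. Hence $\|r\|_1\leqslant\delta n$ and $|r|^2\leqslant\delta n\|t\|_\infty$.
\end{proof}

\section{Proof of the sharpness statement}

We prove Proposition \ref{prop:sharp}. In each case we choose weights $\theta_0$ and a vector $r$, and we define the labels by $t_i=f_{\theta_0}(x_i)-r_i$. Cases (ii) and (iii) use identical neurons, following \cite{FA}, and (ii) is a quantitative form of the construction in \cite{DLS}. We keep the notation \eqref{eq:Phi}. Here $c,C>0$ depend only on $\sigma$ and, in case (i), on $\gamma$.

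We use two facts. First, $\sigma$ has infinitely many nonzero Taylor coefficients at zero, so
\begin{equation}\label{eq:indep}
\text{no nontrivial linear combination of }\sigma,\ z\sigma',\ z^2\sigma''\text{ is a polynomial.}
\end{equation}
Second, let $u_i$ be i.i.d.\ vectors, let $\epsilon_i$ be independent random signs, and let $h$ be $1$-Lipschitz with $h(0)=0$. The symmetrization and contraction inequalities \cite{LT} give, for any bounded set $V$,
\begin{equation}\label{eq:contr}
\E\sup_{v\in V}\Big|\sum_i\big(h(\langle u_i,v\rangle)-\E h(\langle u_i,v\rangle)\big)\Big|\leqslant4\,\E\sup_{v\in V}\Big|\Big\langle\sum_i\epsilon_iu_i,v\Big\rangle\Big| .
\end{equation}

\begin{proof}[Proof of case (i)]
We take $w_j=e_j$ and $a_j=(-1)^j$. Let $N=(d+1)p$ and let $x=(g_1,\dots,g_d)$ be standard Gaussian. Up to the signs of its coordinates, $\nabla_\theta f(x)$ is $\psi(x)/\sqrt p$, where
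\[
\psi(x)=\big(\sigma(g_j),\,\sigma'(g_j)\,x\big)_{j\leqslant p}\in\R^N .
\]
We start by showing that, with probability tending to one,
\begin{equation}\label{eq:smin}
\sum_{i=1}^n\psi(x_i)\psi(x_i)^\top\succeq cn\,I .
\end{equation}

Consider the Hoeffding decomposition of $\langle v,\psi(x)\rangle=\sum_jv_{j0}\sigma(g_j)+\sum_{j,k}v_{jk}\sigma'(g_j)g_k$, with $v_{jk}=0$ for $j>p$. Let $\phi=\sigma'-\E\sigma'(g_1)$. The component of a pair $\{j,k\}$ is $v_{jk}\phi(g_j)g_k+v_{kj}g_j\phi(g_k)$. Its variance is at least $c(v_{jk}^2+v_{kj}^2)$, since $\phi$ is not linear. The component of $\{j\}$ is $v_{j0}\sigma(g_j)+v_{jj}g_j\sigma'(g_j)$ plus an affine function of $g_j$. Its variance is at least $c(v_{j0}^2+v_{jj}^2)$ by \eqref{eq:indep}. Hence $\Sigma=\E\psi\psi^\top\succeq cI$.

Let $\xi=\Sigma^{-1/2}\psi(x)$ and $\xi_i=\Sigma^{-1/2}\psi(x_i)$. The decomposition above has order two, and its factors lie in the fixed space spanned by $1,z,\sigma,\sigma',z\sigma'$. Two applications of Burkholder's inequality thus give $\E\langle v,\xi\rangle^4\leqslant C$ for unit $v$. By the Paley--Zygmund inequality,
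\[
\E\min(|\langle v,\xi\rangle|,1)\geqslant c_1>0 .
\]
Since $|\psi|^2\leqslant Cp(1+|x|^2)$ and $\|D\psi\|^2\leqslant C(p+|x|^2)$, the Poincar\'e inequality gives
\[
\sup_{\|A\|\leqslant1}\Var(\xi^\top A\xi)\leqslant Cpd^2=o(N^2).
\]
For i.i.d.\ vectors with $\E\xi\xi^\top=I$, this condition implies the Marchenko--Pastur law \cite{BZ}. We apply it to $A_1=\frac1{n_1}\sum_{i\leqslant n_1}\xi_i\xi_i^\top$ with $n_1=\lfloor(n+N)/2\rfloor$. As $\lim n_1/N>1$, there is $c_2>0$ such that the eigenvalues below $c_2$ correspond to a subspace $E$ of dimension $o(N)$, in probability.

We condition on the first $n_1$ samples and let $n_2=n-n_1\asymp N$. Let $V$ be the set of unit vectors with $v^\top A_1v\leqslant\tau$. Its elements are within $\sqrt{\tau/c_2}$ of $E$. For the remaining samples and $h(z)=\min(|z|,1)$, the right side of \eqref{eq:contr} is thus at most
\[
4\sqrt{n_2\dim E}+4\sqrt{n_2N\tau/c_2}\leqslant c_1n_2/4
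\]
if $\tau$ is a small constant. By the bounded differences inequality, $\sum_{i>n_1}|\langle\xi_i,v\rangle|\geqslant c_1n_2/2$ on $V$ with probability tending to one. Thus $\sum_{i\leqslant n}\langle\xi_i,v\rangle^2\geqslant\min(\tau n_1,c_1^2n_2/4)$ for every unit vector $v$, and \eqref{eq:smin} follows.

We now choose the residuals. Let $\omega\sim\mathcal N(0,I_n)$ be independent of $X$. Bernstein's inequality and a net on the sphere, applied conditionally on $\omega$, show that with probability tending to one
\[
\max_{j\leqslant p}\Big\|\sum_{i=1}^n\omega_i\,\sigma''(X_{ij})\,x_ix_i^\top\Big\|\leqslant C\Big(|\omega|\sqrt d+\|\omega\|_\infty d+\Big|\sum_i\omega_i\Big|\Big)\leqslant Cd\sqrt p .
\]
The last inequality uses $p\geqslant\log d$. Let $\Pi$ be the orthogonal projection onto $\{r:\sum_ir_i\psi(x_i)=0\}$. For fixed $X$ the left side is a seminorm in $\omega$. By Anderson's inequality, the bound $Cd\sqrt p$ therefore also holds for $\Pi\omega$ with probability tending to one. Given $X$, the function $\|\Pi\omega\|_1$ is $\sqrt n$-Lipschitz with mean $\sqrt{2/\pi}\sum_i\Pi_{ii}^{1/2}\geqslant\sqrt{2/\pi}\,(n-N)$. Hence $\|\Pi\omega\|_1\geqslant cn$ with probability tending to one.

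Set $r=\zeta\,\Pi\omega$ for a small constant $\zeta>0$. Then $\Phi(e_j)=0$ and $\nabla\Phi(e_j)=0$ for $j\leqslant p$, so $\theta_0$ is a critical point. Its Hessian is the sum of $\sum_i\nabla_\theta f(x_i)\nabla_\theta f(x_i)^\top$ and of the diagonal blocks $a_j\nabla^2\Phi(e_j)/\sqrt p$. By \eqref{eq:smin}, its smallest eigenvalue is at least $cn/p-C\zeta d>0$. Finally, $f_{\theta_0}(x)$ has a bounded fourth moment because the signs $a_j$ alternate, so $|t|^2\leqslant Cn$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of cases (ii) and (iii)]
It is enough to find $r$ with $\|r\|_\infty\leqslant C$, $\|r\|_1\geqslant\delta n$ and
\begin{equation}\label{eq:well}
\Phi(e_1)=0,\qquad\nabla\Phi(e_1)=0,\qquad\nabla^2\Phi(e_1)\succ0 .
\end{equation}
Indeed, take $w_j=e_1$ and $a_j=a$ for all $j$, with $a\in(0,1]$ so small that $|f_{\theta_0}(x_i)|\leqslant1$ for all $i$. The labels are then bounded. Since $\Phi\geqslant0$ near $e_1$, convexity of the squared loss gives, for $\theta$ near $\theta_0$,
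\[
L(\theta)-L(\theta_0)\geqslant\sum_{i=1}^nr_i\big(f_\theta(x_i)-f_{\theta_0}(x_i)\big)=\frac1{\sqrt p}\sum_{j=1}^pa_j\Phi(w_j)\geqslant0 .
\]

In case (ii), consider the $m=\binom{d+2}2$ analytic functions $\sigma(g_1)$, $\sigma'(g_1)g_k$ and $\sigma''(g_1)g_kg_l$ with $k\leqslant l$. They are linearly independent, as one sees from \eqref{eq:indep} after grouping them by monomials in $g_2,\dots,g_d$. The linear map $T:r\mapsto(\Phi,\nabla\Phi,\nabla^2\Phi)(e_1)$ is therefore almost surely onto. An extreme point of $\ker T\cap[-1,1]^n$ has at least $n-m$ coordinates equal to $\pm1$, and $\liminf(n-m)/n>0$. Adding to it a small positive multiple of a preimage of $(0,0,I)$ gives \eqref{eq:well}.

In case (iii), let $g\sim\mathcal N(0,1)$ and consider the bounded functions $\rho$ with $\E[\rho(g)\sigma(g)]=\E[\rho(g)g\sigma'(g)]=0$. The pairs
\[
\big(\E[\rho(g)\sigma''(g)],\ \E[\rho(g)g^2\sigma''(g)]\big)
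\]
form a subspace of $\R^2$. If it missed the open positive quadrant, it would be orthogonal to a nonzero $(b_1,b_2)$ with $b_1,b_2\geqslant0$. Then $(b_1+b_2z^2)\sigma''$ would lie in the span of $\sigma$ and $z\sigma'$, which is excluded. We fix $\rho$ for which both numbers are positive.

Let $r^0_i=\rho(X_{i1})$ and $u_i=(\sigma(X_{i1}),\sigma'(X_{i1})x_i)\in\R^{d+1}$. The vectors $r_i^0u_i$ are centered, so $|\sum_ir_i^0u_i|=O(\sqrt{nd})$ in probability. For unit $v$, the variable $\langle u_i,v\rangle$ has the law of $v_0\sigma(g)+v_1g\sigma'(g)+v_2\sigma'(g)g'$, where $g'$ is an independent copy of $g$ and $(v_0,v_1,v_2)$ is a unit vector of $\R^3$. By \eqref{eq:indep} and compactness, $\E|\langle u_i,v\rangle|\geqslant2c$. With $h(z)=|z|$ and $V$ the unit sphere, the right side of \eqref{eq:contr} is $O(\sqrt{nd})=o(n)$. Hence, with probability tending to one,
\[
\sum_{i=1}^n|\langle u_i,v\rangle|\geqslant cn\,|v|\qquad\text{for all }v .
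\]
By duality, the set $\{\sum_is_iu_i:\|s\|_\infty\leqslant1\}$ contains the ball of radius $cn$. We can therefore find $r$ with $\sum_ir_iu_i=0$ and $\|r-r^0\|_\infty=O(\sqrt{d/n})$ in probability. This gives the first two conditions of \eqref{eq:well}, and $\|r\|_1/n\to\E|\rho(g)|>0$. Finally, Bernstein's inequality on a net and the bound $\|X\|^2=O(n)$ show that
\[
\frac1n\nabla^2\Phi(e_1)-\diag\big(\E[\rho(g)g^2\sigma''(g)],\ \E[\rho(g)\sigma''(g)]\,I_{d-1}\big)
\]
tends to zero in operator norm, in probability. This gives the third condition.
\end{proof}

\begin{thebibliography}{KMTM24}

\bibitem[AAB25]{AB} S. Abou Assaly and L. Benigni, \emph{Eigenvalue distribution of the Hadamard product of sample covariance matrices in a quadratic regime}, arXiv:2502.12374 (2025).

\bibitem[And55]{And} T. W. Anderson, \emph{The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities}, Proc. Amer. Math. Soc. 6 (1955), 170--176.

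\bibitem[BS10]{BS} Z. Bai and J. W. Silverstein, \emph{Spectral analysis of large dimensional random matrices}, second edition, Springer, 2010.

\bibitem[BZ08]{BZ} Z. Bai and W. Zhou, \emph{Large sample covariance matrices without independence structures in columns}, Statist. Sinica 18 (2008), 425--442.

\bibitem[BP25]{BP} L. Benigni and E. Paquette, \emph{Eigenvalue distribution of the neural tangent kernel in the quadratic scaling}, arXiv:2508.20036 (2025).

\bibitem[BZ26]{BZa} L. Benigni and Z. Zaklani, \emph{Hadamard product of independent random sample covariance matrices with correlation structure}, arXiv:2601.08041 (2026).

\bibitem[CHM$^+$15]{Cho} A. Choromanska, M. Henaff, M. Mathieu, G. Ben Arous, and Y. LeCun, \emph{The loss surfaces of multilayer networks}, AISTATS (2015).

\bibitem[DPG$^+$14]{Dau} Y. Dauphin, R. Pascanu, C. Gulcehre, K. Cho, S. Ganguli, and Y. Bengio, \emph{Identifying and attacking the saddle point problem in high-dimensional non-convex optimization}, NeurIPS (2014).

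\bibitem[DLS22]{DLS} T. Ding, D. Li, and R. Sun, \emph{Suboptimal local minima exist for wide neural networks with smooth activations}, Math. Oper. Res. 47 (2022).

\bibitem[DL18]{DL} S. Du and J. Lee, \emph{On the power of over-parametrization in neural networks with quadratic activation}, ICML (2018).

\bibitem[FA00]{FA} K. Fukumizu and S. Amari, \emph{Local minima and plateaus in hierarchical structures of multilayer perceptrons}, Neural Networks 13 (2000), 317--327.

\bibitem[JGH18]{JGH} A. Jacot, F. Gabriel, and C. Hongler, \emph{Neural tangent kernel: convergence and generalization in neural networks}, NeurIPS (2018).

\bibitem[KMTM24]{KMTM} K. Karhadkar, M. Murray, H. Tseran, and G. Mont\'ufar, \emph{Mildly overparameterized ReLU networks have a favorable loss landscape}, Trans. Mach. Learn. Res. (2024).

\bibitem[LT91]{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach spaces}, Springer, 1991.

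\bibitem[MP67]{MP} V. A. Marchenko and L. A. Pastur, \emph{Distribution of eigenvalues for some sets of random matrices}, Math. USSR-Sb. 1 (1967), 457--483.

\bibitem[MZ22]{MZ} A. Montanari and Y. Zhong, \emph{The interpolation phase transition in neural networks: memorization and generalization under lazy training}, Ann. Statist. 50 (2022), 2816--2847.

\bibitem[NH17]{NH} Q. Nguyen and M. Hein, \emph{The loss surface of deep and wide neural networks}, ICML (2017).

\bibitem[PRSZ18]{PRSZ} R. Panigrahy, A. Rahimi, S. Sachdeva, and Q. Zhang, \emph{Convergence results for neural networks via electrodynamics}, ITCS (2018).

\bibitem[PB17]{PB} J. Pennington and Y. Bahri, \emph{Geometry of neural network loss surfaces via random matrix theory}, ICML (2017).

\bibitem[SS18]{SS} I. Safran and O. Shamir, \emph{Spurious local minima are common in two-layer ReLU neural networks}, ICML (2018).

\bibitem[SJL19]{SJL} M. Soltanolkotabi, A. Javanmard, and J. Lee, \emph{Theoretical insights into the optimization landscape of over-parameterized shallow neural networks}, IEEE Trans. Inform. Theory 65 (2019), 742--769.

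\bibitem[SC16]{SC} D. Soudry and Y. Carmon, \emph{No bad local minima: data independent training error guarantees for multilayer neural networks}, arXiv:1605.08361 (2016).

\bibitem[SH17]{SH} D. Soudry and E. Hoffer, \emph{Exponentially vanishing sub-optimal local minima in multilayer neural networks}, arXiv:1702.05777 (2017).

\bibitem[Sub21]{Sub} E. Subag, \emph{Following the ground states of full-RSB spherical spin glasses}, Comm. Pure Appl. Math. 74 (2021), 1021--1044.

\bibitem[VBB19]{VBB} L. Venturi, A. Bandeira, and J. Bruna, \emph{Spurious valleys in one-hidden-layer neural network optimization landscapes}, J. Mach. Learn. Res. 20 (2019).

\bibitem[Ver18]{Ver} R. Vershynin, \emph{High-dimensional probability}, Cambridge University Press, 2018.

\bibitem[Wig55]{Wig} E. P. Wigner, \emph{Characteristic vectors of bordered matrices with infinite dimensions}, Ann. of Math. 62 (1955), 548--564.

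\bibitem[XLS17]{XLS} B. Xie, Y. Liang, and L. Song, \emph{Diverse neural network learns true target functions}, AISTATS (2017).

\end{thebibliography}

\end{document}
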